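\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\MM}{\mathbb M}
\newcommand{\DD}{\mathbb D}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\operatorname{Im}}

\title{Two points of constant angle spread:\\
the equichordal problem in hyperbolic space and,\\
for all but countably many parameters, on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interior point of a convex body is equichordal if all chords through it have
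the same length. We prove that a convex body in hyperbolic space of dimension at
least two has at most one such point. On the sphere, two equichordal points force
the chord length to be $\pi/2$ and the body to be cut out by an explicit quadratic
cone, provided that the chord length and the distance between the points avoid an
explicit countable set of pairs. This proviso holds whenever the chord length is
not a rational multiple of $\pi$ with odd denominator. The argument also gives a
short proof of Rychlik's solution of the Euclidean equichordal problem. We include
an application to angle spreads in the probability simplex.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Our setting is as follows: $n\geq2$,
\begin{equation}
\boxed{\ \MM^n\text{ is the unit sphere }\mathbb S^n,
\text{ Euclidean space }\RR^n,\text{ or hyperbolic space }\mathbb H^n,\ }
\end{equation}
with curvature $\kappa=1$, $0$, or $-1$, respectively, and
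\begin{equation}
\boxed{\ K\subseteq\MM^n\text{ is a convex body.}\ }
\end{equation}
That is, $K$ is compact and convex, has nonempty interior and, if $\kappa=1$, lies
in an open hemisphere. For an interior point $u$ and $p\in K\smallsetminus\{u\}$,
the line through $u$ and $p$ meets $K$ in a chord $[a(p),b(p)]$. On the sphere,
the length of this chord is the \emph{angle spread} $\measuredangle(a(p),b(p))$.

Bauschke and DiBerardino \cite{BD} minimized the angle spread for the probability
simplex, with $u$ the uniform distribution. Their purpose was to find one level of
dissimilarity that is available for every $p$. They also noted that
$\|a(p)-b(p)\|$ has no continuous extension to $p=u$. In any of our geometries,
the chord length extends continuously to $u$ exactly when it does not depend on
$p$ at all. The point $u$ is then called \emph{equichordal}. Bodies with one
equichordal point are plentiful. We are concerned with the following problem:
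\begin{equation}
\tag{P}\label{e:P}
\text{find all $K$ that have two distinct equichordal points $u$ and $v$.}
\end{equation}
One chord contains both points, so they have the same chord length. We write
\begin{equation}
\boxed{\ \ell:=\text{the common chord length},\qquad
d:=\operatorname{dist}(u,v).\ }
\end{equation}
Thus $0<d<\ell$, and $\ell<\pi$ on the sphere.

In the Euclidean plane, \eqref{e:P} is the equichordal problem of Fujiwara
\cite{Fuji} and of Blaschke, Rothe, and Weitzenb\"ock \cite{BRW}; see
\cite[Section~A1]{CFG}. After eighty years, Rychlik \cite{Rych} proved in a paper
of some seventy pages that there is no solution. The answer depends on the
geometry, since Spaltenstein \cite{Spal} found spherical curves with two
equichordal points. We know of no earlier solution in hyperbolic space and of no
earlier classification on the sphere.

To state our results, we introduce the countable set
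\begin{equation}
\mathcal E:=\Big\{\Big(\frac{j\pi}{q},\frac{k\pi}{q}\Big)\ \Big|\
j,k,q\in\ZZ,\ 0<k<j<q,\ q\text{ odd},\ \gcd(j,q)=1,\ j-k\text{ even}\Big\}.
\end{equation}

\begin{theorem}
\label{t:sphere}
Suppose that the convex body $K\subseteq\mathbb S^n$ has distinct equichordal
points $u,v$ and that $(\ell,d)\notin\mathcal E$. Then $\ell=\pi/2$ and
\begin{equation}
\label{e:cone}
K=\big\{x\in\mathbb S^n\ \big|\ \scal xu>0,\
2\scal xu\scal xv\geq\scal uv\big\}.
\end{equation}
Conversely, if $0<\measuredangle(u,v)<\pi/2$, then \eqref{e:cone} is a convex body
for which $u$ and $v$ are equichordal.
\end{theorem}

\begin{theorem}
\label{t:hyp}
A convex body in $\mathbb H^n$ or in $\RR^n$ has at most one equichordal point.
\end{theorem}

The Euclidean part of Theorem~\ref{t:hyp} is Rychlik's theorem, and in view of
\cite{Spal} we do not claim the converse in Theorem~\ref{t:sphere} as new. For
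each $\ell$, only finitely many $d$ satisfy $(\ell,d)\in\mathcal E$, and none do
unless $\ell/\pi$ is rational with odd denominator. We have not settled the pairs
in $\mathcal E$. For them we prove only that $u$, $v$, and $\ell$ determine $K$.

The proof starts as Rychlik's does. Following chords alternately through $u$ and
$v$ defines a multivalued algebraic map, for which the boundary of $K$ is a
heteroclinic connection. One complexifies this map and compares its linearizing
parameters $t$ and $s$ at the two ends of the connection. We take this framework,
and the idea of comparing multipliers along the line $uv$, from \cite{Rych}; its
prototype for single-valued maps is due to Ushiki \cite{Ushi}. On the sphere the
comparison of multipliers fails, because orbits on the line $uv$ wrap around and
may come arbitrarily close to $u$ and $v$. We use two other observations. First,
every branch of the map sends real points to real points. This confines $t$ and
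$s$ to half-planes, where the maximum principle shows that $ts$ is constant.
Second, for imaginary $t$ the distances to $u$ and $v$ are still real. The
resulting bounds produce a branch point and, on the sphere, replace the comparison
of multipliers.

Section~\ref{sec:aux} introduces the chains with which we work. We parametrize the
boundary in Section~\ref{sec:ab} and locate the branch point in
Section~\ref{sec:branch}. Sections~\ref{sec:closed1} and~\ref{sec:closed2} treat
chains that return to the boundary. Both theorems are proved in
Section~\ref{sec:end}, and Section~\ref{sec:app} returns to the probability
simplex.

\section{Auxiliary results}
\label{sec:aux}

A section of $K$ by a totally geodesic plane through $u$ and $v$ again solves
\eqref{e:P}, with the same $\ell$ and $d$. Until the end of the proofs, we
therefore assume that
\begin{equation}
\boxed{\ n=2,\qquad K\text{ solves \eqref{e:P}},\qquad\Gamma:=\partial K.\ }
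\end{equation}
Let $(C(r),S(r))$ be $(\cos r,\sin r)$, $(1,r)$, or $(\cosh r,\sinh r)$ for
$\kappa=1$, $0$, or $-1$. We realize $\MM^2$ as the set of $(z,x,y)\in\RR^3$ with
\begin{equation}
\label{e:quadric}
z^2+\kappa(x^2+y^2)=1,
\end{equation}
where $z>0$ if $\kappa\leq0$. The line through $u$ and $v$ is called the
\emph{axis} and is given by $y=0$. For $k\in\ZZ$, put $o_k:=u$ if $k$ is odd and
$o_k:=v$ if $k$ is even. We use coordinates $(z_k,x_k,y)$, depending only on the
parity of $k$, in which $o_k=(1,0,0)$. They are related by
\begin{equation}
\label{e:change}
z_2=C(d)z_1+\kappa S(d)x_1,\qquad x_2=-S(d)z_1+C(d)x_1.
\end{equation}
Polar coordinates at $o_k$ are written $[r,e]_k:=(C(r),S(r)e)$, where
$e=(\alpha,\beta)$ and $\alpha^2+\beta^2=1$.

A \emph{curve} is a meromorphic germ $P$, from a Riemann surface to $\CC^3$, that
satisfies \eqref{e:quadric} and $y(P)\not\equiv0$. It is \emph{real} if it is a
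holomorphic germ at a point of $\RR$ and maps real arguments into $\MM^2$. A
\emph{step of length $L$ through $o_k$} leads from $P$ to $Q$ if, in the
coordinates at $o_k$,
\begin{equation}
\label{e:step}
P=(z,\rho e)\quad\text{and}\quad
Q=\big(C(L)z-\kappa S(L)\rho,\ (S(L)z+C(L)\rho)\,e\big)
\end{equation}
for meromorphic germs $\rho$ and $e=(\alpha,\beta)$ with $\alpha^2+\beta^2=1$. In
polar coordinates, this is $[r,e]_k\mapsto[r+L,e]_k$. Since $\rho^2=x_k^2+y^2$,
the curve $P$ determines the \emph{direction} $e$ up to sign. The step with
direction $-e$ leads from $Q$ back to $P$.

A \emph{chain} is a finite or infinite sequence of curves $Q_k$ and directions
$e_k=(\alpha_k,\beta_k)$ such that the step through $o_k$ with direction $e_k$
leads from $Q_{k-1}$ to $Q_k$. Steps have length $\ell$ unless stated otherwise.

\begin{lemma}
\label{l:real}
If one curve of a chain is real, then all its curves are real and all its
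directions are real analytic. If that curve extends real analytically to an
interval, then so does the whole chain. At a real curve, both signs of the
direction are available.
\end{lemma}

\begin{proof}
Near a real point $t_0$, a real curve satisfies $(x_k,y)=(t-t_0)^\nu w(t)$ with
$w$ real analytic and $w(t_0)\neq0$. The possible directions are $\pm w/\|w\|$.
They are real analytic, and hence so are $\rho$ and $Q$ in \eqref{e:step}. This
applies at every point of the interval, and to steps taken forward or backward.
\end{proof}

\begin{lemma}
\label{l:alg}
Suppose that the first curve of a finite chain extends meromorphically to a disk
$D\subseteq\CC$. Then all components of the chain are algebraic over the field of
meromorphic functions on $D$. Consequently, the chain can be continued, as a
chain, along every path in $D$ that avoids a certain closed discrete set. A branch
of a component that is single-valued on a punctured disk in $D$ is meromorphic at
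the puncture.
\end{lemma}

\begin{proof}
Each step requires one square root and rational operations. The remaining
assertions are standard properties of algebraic functions; see
\cite[Section~8]{Fors}.
\end{proof}

A real chain of germs at $0$ is \emph{symmetric} if all $\alpha_k$ and all $z$-
and $x$-coordinates are even functions, while all $\beta_k$ and all
$y$-coordinates are odd functions.

\begin{lemma}
\label{l:imag}
Suppose that a symmetric chain $(Q_k)_{k\in\ZZ}$, with arbitrary real step
lengths, is continued meromorphically from $0$ along a segment of $i\RR$. On this
segment, away from poles, the even components are real and the odd ones are
imaginary. Moreover, $\alpha_k^2=1+|\beta_k|^2$, and every $Q_k$ satisfies
\begin{equation}
\label{e:spacelike}
x_1^2+y^2\geq0\quad\text{and}\quad x_2^2+y^2\geq0.
\end{equation}
\end{lemma}

\begin{proof}
The first assertion holds near $0$ because the Taylor coefficients are real, and
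it persists by the identity theorem. It gives $\alpha_k^2=1+|\beta_k|^2$. Each
$Q_k$ is an end of a step through $o_j$ for both $j=k$ and $j=k+1$, so
$x_j^2+y^2=(x_j/\alpha_j)^2\geq0$.
\end{proof}

\section{Determining the boundary from the points $a$ and $b$}
\label{sec:ab}

The axis meets $\Gamma$ in two points $a$ and $b$, labeled so that $a,u,v,b$ occur
in this order along the chord. Put $\Gamma_\pm:=\Gamma\cap\{\pm y>0\}$. The map
\begin{equation}
\sigma_k\colon[r,e]_k\mapsto[r-\ell,e]_k\qquad(0<r<\ell)
\end{equation}
is a real analytic involution of a neighborhood of $\Gamma$. It exchanges the two
ends of each chord through $o_k$. We have
\begin{equation}
\label{e:phi}
y\circ\sigma_k=-\varphi(r)\,y,\quad\text{where}\quad
\varphi(r):=\frac{S(\ell-r)}{S(r)}.
\end{equation}
Note that $\varphi(r)\varphi(\ell-r)=1$ and that
$-(\log\varphi)'(r)=S(\ell)/(S(r)S(\ell-r))$ is bounded below by a positive
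constant on $(0,\ell)$. Hence there is $\vartheta>1$ such that
\begin{equation}
\label{e:theta}
\varphi(r)/\varphi(r+d)\geq\vartheta\qquad(0<r<\ell-d).
\end{equation}
Set $G:=\sigma_2\circ\sigma_1$ and $\delta:=(\ell-d)/2$. In the Euclidean plane,
the symmetry and the analyticity in the next lemma go back to S\"uss \cite{Suss}
and Wirsing \cite{Wirs}.

\begin{lemma}
\label{l:lin}
We have $\operatorname{dist}(a,u)=\operatorname{dist}(v,b)=\delta$. With
$\lambda:=\varphi(\delta)^2>1$, there is a bijective real analytic immersion
$f\colon\RR\to\Gamma\smallsetminus\{b\}$ such that
\begin{equation}
f(0)=a,\qquad f(\lambda t)=G(f(t)),\qquad(y\circ f)'(0)>0,
\end{equation}
and $f(-t)$ is the mirror image of $f(t)$ in the axis. Furthermore, $u$, $v$, and
$\ell$ determine $K$.
\end{lemma}

\begin{proof}
Near $a$, the map $G$ fixes the axis pointwise. By \eqref{e:phi} and
\eqref{e:theta}, it multiplies $y$ by a factor whose value at $a$ is
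$\lambda:=\varphi(r)/\varphi(r+d)>1$, where $r=\operatorname{dist}(a,u)$. In local
coordinates $(x,y)$ centered at $a$, we thus have
\[
G^{-1}(x,y)=\big(x+yA(x,y),\ yB(x,y)\big),\qquad B(0,0)=1/\lambda,
\]
with $A$ and $B$ holomorphic. On a small complex neighborhood of $a$, the
$y$-coordinates of the iterates of $G^{-1}$ decay geometrically. So these iterates
converge uniformly to $(\Pi(x,y),0)$, where $\Pi$ is holomorphic and $\Pi(x,0)=x$.
Near $a$, the set $\{\Pi=0\}$ is a $G^{-1}$-invariant holomorphic graph over the
$y$-coordinate. The backward orbit of a point of $\Gamma$ near $a$ converges to a
point of $\Gamma$ on the axis near $a$, that is, to $a$. Therefore $\Gamma$
coincides near $a$ with the real part of this graph.

Koenigs' theorem \cite[Theorem~8.2]{Miln} says that a holomorphic germ fixing $0$,
with multiplier of modulus in $(0,1)$, is conjugate to its linear part by a unique
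germ tangent to the identity. Applied to $G^{-1}$ on the graph, it yields $f$ near
$0$. Uniqueness shows that $f$ is real and has the asserted mirror symmetry. We
extend $f$ to $\RR$ by the functional equation.

A fixed point of $G$ on $\Gamma$ is an end of a chord through both $u$ and $v$, so
it is $a$ or $b$. Since $G$ preserves each of the arcs $\Gamma_\pm$, all backward
orbits on them converge to $a$. Hence $f$ maps $\RR$ bijectively onto
$\Gamma\smallsetminus\{b\}$.

Next, reflect $K$ in the perpendicular bisector of $[u,v]$. The image solves
\eqref{e:P} with the same $u,v,\ell$, and so with the same $G$. The two boundaries
share a point on the bisector, and its backward orbit shows that the two bodies
have the same point $a$. Thus
$\operatorname{dist}(a,u)=\operatorname{dist}(v,b)=\delta$ and
$\lambda=\varphi(\delta)/\varphi(\ell-\delta)=\varphi(\delta)^2$. Finally, $u,v,\ell$
determine $a$ and $G$, which determine $f(\RR)$.
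\end{proof}

Put $g(s):=\sigma_1(f(-s))$. Then $g$ parametrizes $\Gamma\smallsetminus\{a\}$ and
$G(g(s))=g(s/\lambda)$. In particular, $\Gamma$ is a closed real analytic
submanifold of $\MM^2$. Both $f$ and $g$ map $(0,\infty)$ onto $\Gamma_+$, and they
traverse $\Gamma$ in opposite senses. So there is a real analytic function $h$
with
\begin{equation}
\label{e:h}
f(t)=g(h(t)),\qquad h(t)>0,\qquad h'(t)<0\qquad(t>0).
\end{equation}

Of the two steps through $o_k$ that start from a real curve $Q$ on $\Gamma$, one
leads to $\sigma_k\circ Q$ and the other leaves $\Gamma$. We call a real chain
\emph{principal} if all its curves lie on $\Gamma$. Such a chain is determined by
any one of its curves. The basic example is the symmetric chain
\begin{equation}
\label{e:principal}
P_{2k}(t):=f(\lambda^kt),\qquad P_{2k+1}(t):=\sigma_1(f(\lambda^kt))
\qquad(k\in\ZZ).
\end{equation}
Its curves and directions satisfy $P_{k+2}(t)=P_k(\lambda t)$ and
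$e_{k+2}(t)=e_k(\lambda t)$, so they are all rescalings of the components of
\begin{equation}
E:=(P_0,e_1,P_1,e_2).
\end{equation}
After multiplying $t$ by a positive constant, we may assume that
\begin{equation}
\label{e:normal}
\boxed{\ E\text{ is holomorphic, and }y\circ f\text{ and }y\circ g
\text{ are injective, on the unit disk }\DD.\ }
\end{equation}

\section{Locating a branch point}
\label{sec:branch}

Let $T\in[1,\infty]$ be the supremum of all $\tau$ such that $E$ continues
meromorphically along the segment $[0,i\tau]$. By complex conjugation, the
negative imaginary axis gives the same number.

\begin{lemma}
\label{l:branch}
$T<\infty$.
\end{lemma}

\begin{proof}
Suppose that $T=\infty$. Then the chain \eqref{e:principal} continues
meromorphically along the positive imaginary axis, and Lemma~\ref{l:imag} applies.
We regard its components as functions of $\tau$, where $t=i\tau$. Call $k$
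\emph{good} on $I=[0,\tau_0]$ if $e_k$ has no pole there and
\[
P_{k-1}=[-r_k,e_k]_k\quad\text{for a continuous function }
r_k\colon I\to(0,\ell-d).
\]
At $\tau=0$ we have $r_k=\delta$ and $e_k=((-1)^{k-1},0)$, which points from $o_k$
toward $o_{k+1}$. By rescaling, all sufficiently negative $k$ are good on any
given $I$.

Let $k$ be good on $I$. Then $P_k=[\ell-r_k,e_k]_k$ and, by continuity,
$(-1)^{k-1}\alpha_k=|\alpha_k|\geq1$. Put $V(r):=\int_0^rS$, so that
$C=1-\kappa V$ and $S^2=V(2-\kappa V)$, and let
\begin{equation}
\label{e:w}
w:=V(\ell-d-r_k)-S(\ell-r_k)S(d)\big(|\alpha_k|-1\big).
\end{equation}
The law of cosines is an algebraic identity in $e_k$, so it remains valid for
complex directions. It says that $P_k$ satisfies
\[
z_{k+1}=1-\kappa w\quad\text{and}\quad x_{k+1}^2+y^2=w(2-\kappa w).
\]
The function $w$ is continuous and $w(0)>0$. By \eqref{e:spacelike}, it takes no
value in $(-2,0)$. Hence $w\geq0$ on $I$. Since $d<\ell-r_k<\ell$, formula
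\eqref{e:w} now gives
\begin{equation}
\label{e:M}
|\alpha_k|\leq M\quad\text{on }I,
\end{equation}
where $M$ depends only on $\ell$ and $d$. It also gives $w=V(r_{k+1})$ for a
continuous function $r_{k+1}$ with
\begin{equation}
\label{e:rr}
0\leq r_{k+1}\leq\ell-d-r_k.
\end{equation}

On every initial subinterval of $I$ on which $r_{k+1}>0$, we have
$e_{k+1}=-(x_{k+1},y)(P_k)/S(r_{k+1})$, and so $k+1$ is good there. Suppose that
$r_{k+1}$ has a first zero $\tau_1$. Then \eqref{e:M}, applied to $k+1$, shows that
$e_{k+1}$ is bounded on $[0,\tau_1)$. From
\[
S(\ell-r_k)\beta_k=y(P_k)=-S(r_{k+1})\beta_{k+1}
\]
we get $\beta_k(\tau_1)=0$. Then $|\alpha_k(\tau_1)|=1$ and $w(\tau_1)>0$, a
contradiction. Thus $k+1$ is good on $I$. By induction, every $k$ is good on $I$.

Fix $\tau>0$. By \eqref{e:M}, the sequence $(y(P_k))_{k\in\ZZ}$ is bounded. Its
terms are nonzero for very negative $k$. However, \eqref{e:rr} and \eqref{e:theta}
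give
\[
|y(P_{k+1})|=\varphi(r_k)\varphi(r_{k+1})\,|y(P_{k-1})|
\geq\frac{\varphi(r_k)}{\varphi(r_k+d)}\,|y(P_{k-1})|
\geq\vartheta\,|y(P_{k-1})|
\]
for all $k$, so the sequence is unbounded. This is the desired contradiction.
\end{proof}

\section{Analyzing closed chains (with $\kappa\leq0$)}
\label{sec:closed1}

A real chain $Q_0,\ldots,Q_m$ is \emph{closed} if $m$ is even, $Q_0$ is a regular
local parametrization of $\Gamma$, and $Q_m$ lies on $\Gamma$. The curves in
between may leave $\Gamma$. Let $\gamma\colon\RR\to\Gamma$ be a periodic
parametrization by arc length; it is real analytic. After a change of parameter,
$Q_0$ is a germ of $\gamma$. The next lemma holds for every $\kappa$.

\begin{lemma}
\label{l:psi}
A closed chain with $Q_0=\gamma$ extends real analytically to $\RR$, and
$Q_m=\gamma\circ\psi$ for a real analytic diffeomorphism $\psi$ of $\RR$.
\end{lemma}

\begin{proof}
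The chain extends by Lemma~\ref{l:real}. As $\Gamma$ is a closed analytic
submanifold, the identity theorem gives $Q_m(\RR)\subseteq\Gamma$. Hence
$Q_m=\gamma\circ\psi$ with $\psi$ analytic. A step from a constant curve leads to
a constant curve, so $\psi$ is not constant and is invertible on some interval.
Applying the same argument to the reversed chain, we see that this local inverse
extends analytically to $\RR$. By the identity theorem, the extension is a
two-sided inverse of $\psi$.
\end{proof}

We aim to derive a contradiction from the assumption that
\begin{equation}
\label{e:H}
\boxed{\ \kappa\leq0,\quad\text{or}\quad
\kappa=1,\ \ \ell\neq\pi/2,\ \ (\ell,d)\notin\mathcal E.\ }
\end{equation}
This assumption enters only through the following result.

\begin{proposition}
\label{p:closed}
Under \eqref{e:H}, every closed chain, extended to $\RR$, has these properties.
\begin{enumerate}
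\item[\textup{(i)}] If $Q_0(\xi)$ or $Q_m(\xi)$ lies in $\{a,b\}$, then
$Q_0(\xi)=Q_m(\xi)$.
\item[\textup{(ii)}] If $Q_m=G^{m/2}\circ Q_0$, then the chain is principal.
\end{enumerate}
\end{proposition}

In the proof, we identify points of the axis with their signed distances from the
midpoint of $[u,v]$. Thus $a=-\ell/2$, $u=-d/2$, $v=d/2$, and $b=\ell/2$.

\begin{proof}[Proof for $\kappa\leq0$]
The set $\ell/2+\ell\ZZ$ contains neither $u$ nor $v$. Hence, if one of the points
$p_k:=Q_k(\xi)$ lies in this set, then all of them do, and $p_k=p_{k-1}\pm\ell$.
Then $p_0,p_m\in\{a,b\}$ and $p_m-p_0\in2\ell\ZZ$. This proves (i).

For (ii), take $\xi$ with $p_0=p_m=a$. The ratio $y(Q_k)/y(Q_{k-1})$ has the value
$S(p_k-o_k)/S(p_{k-1}-o_k)$ at $\xi$, and the ratio $y(Q_m)/y(Q_0)$ has the value
$\lambda^{m/2}$. Since $p_m=p_0$ and $o_{m+1}=o_1$, we obtain
\[
\varphi(\delta)^m=\prod_{k=1}^m\frac{S(p_k-o_k)}{S(p_k-o_{k+1})}
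\leq\prod_{k=1}^m\frac{S(|p_k|+d/2)}{S(|p_k|-d/2)}.
\]
Because $\log S$ is strictly concave on $(0,\infty)$, each factor on the right is
at most $\varphi(\delta)$, with equality only if $|p_k|=\ell/2$. So the $p_k$
alternate between $a$ and $b$. At each step the chain therefore takes the
direction that stays on $\Gamma$.
\end{proof}

\section{Analyzing closed chains (concluded)}
\label{sec:closed2}

We now prove Proposition~\ref{p:closed} for $\kappa=1$ by showing that
\emph{every closed chain is principal}. This implies (i) and (ii). Suppose, to the
contrary, that $Q_0,\ldots,Q_m$ is closed and not principal.

\paragraph{Step 1: Finding a parameter at which all steps follow the axis.}
Start from a parameter $\xi$ with $Q_0(\xi)\in\{a,b\}$. As long as
$Q_{k-1}(\xi)$ is neither $o_k$ nor its antipode, we have $e_k(\xi)=(\pm1,0)$, and
the point moves along the axis by $\pm\ell$.

Suppose that this breaks down at step $k$ when we start from $a$. Then
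$a+j\ell\equiv o_k\pmod\pi$ for some $j\equiv k-1\pmod2$. Since $u-a=\delta$ and
$v-a=\ell-\delta$, both parities of $k$ give
\[
\delta\in2\ell\ZZ+\pi\ZZ.
\]
In the same way, a breakdown when we start from $b=a+\ell$ gives
\[
\delta\in\ell+2\ell\ZZ+\pi\ZZ.
\]
If both occur, then an odd multiple of $\ell$ lies in $\pi\ZZ$. So $\ell/\pi$ has
an odd denominator $q$ in lowest terms, and $\delta\in(\pi/q)\ZZ$. As
$d=\ell-2\delta$, this means that $(\ell,d)\in\mathcal E$, contrary to
\eqref{e:H}. We may therefore fix $\xi$ such that every $Q_k(\xi)$ is on the axis
and every $e_k(\xi)$ equals $(\pm1,0)$. From now on we work with germs at $\xi$.

\paragraph{Step 2: Attaching two tails.}
Let $k_1\leq k_2$ be the first and last indices $k$ for which $Q_k$ does not lie on
$\Gamma$. Of the two curves $Q_{k_1-1}$ and $\sigma_{k_1}\circ Q_{k_1-1}$, one has
the value $a$ at $\xi$ and the other has the value $b$. Take as the new
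$Q_{k_1-1}$ the one whose value is farther from $o_{k_1-1}$, and define all earlier
curves by $Q_{k-1}:=\sigma_k\circ Q_k$. Likewise, of $Q_{k_2+1}$ and
$\sigma_{k_2+1}\circ Q_{k_2+1}$, keep the one whose value is farther from
$o_{k_2+2}$, and define all later curves by $Q_k:=\sigma_k\circ Q_{k-1}$.

The result is a chain $(Q_k)_{k\in\ZZ}$ whose steps have length $\ell$, except
that the two distinct steps $k_1$ and $k_2+1$ may have length $2\ell$. All its
directions still equal $(\pm1,0)$ at $\xi$. By our choices, each tail, read
outward, consists of $P_0,P_{-1},P_{-2},\ldots$ from \eqref{e:principal}, possibly
preceded by $P_1$, in a suitable local parameter. We use the parameter $t$ of the
left tail for the whole chain. The parameter of the right tail is then $\eta(t)$,
where $\eta$ is real analytic, $\eta(0)=0$, and $\eta'(0)\neq0$ by
Lemma~\ref{l:psi}.

The new chain is symmetric. Indeed, the left tail is. If $Q_{k-1}$ has the
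required parities, then $(\alpha_k(-t),-\beta_k(-t))$ is also a direction at
$Q_{k-1}$. It thus equals $\pm e_k(t)$, and evaluation at $0$ gives the plus sign.
So $e_k$ and $Q_k$ have the required parities as well. In particular, $\eta$ is
odd.

\paragraph{Step 3: Bounding the chain on the imaginary axis.}
Let $[0,i\tau^*)$ be the maximal segment along which the chain and $\eta$ continue
holomorphically with $\eta'\neq0$. By \eqref{e:normal}, $\tau^*>0$. On this
segment, $\eta(i\tau)/i$ is real and strictly monotone. Up to the signs of the
directions, the tails contain $E(t/\lambda)$ and $E(\eta(t)/\lambda)$. Hence
Lemma~\ref{l:branch} gives
\begin{equation}
\label{e:bounded}
\tau^*\leq\lambda T<\infty\quad\text{and}\quad
|\eta|\leq\lambda T\ \text{ on }[0,i\tau^*).
\end{equation}

On the same segment, \eqref{e:quadric} and \eqref{e:spacelike} show that every
$Q_k$ satisfies $|z_1|\leq1$, $|z_2|\leq1$, and $|y|\leq|x_1|$. By
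\eqref{e:change}, it follows that $|y|\leq2/\sin d$. If step $k$ has length $L$,
then $Q_{k-1}=[r,e_k]_k$ and $Q_k=[r+L,e_k]_k$ with $r$ real. Therefore
\[
|\sin L|\,|\beta_k|\leq\big(|\sin r|+|\sin(r+L)|\big)|\beta_k|
=|y(Q_{k-1})|+|y(Q_k)|\leq\frac4{\sin d}.
\]
Here $L\in\{\ell,2\ell\}$, so $\sin L\neq0$ because $\ell\neq\pi/2$. Thus all
directions are bounded on $[0,i\tau^*)$.

\paragraph{Step 4: Passing the endpoint.}
Choose $N$ with $\lambda^N>\lambda T$. The two tails contain the curves
$f(t/\lambda^N)$ and $f(\eta(t)/\lambda^N)$. By \eqref{e:bounded}, both arguments
stay in a compact subset of $\DD$. In particular, the first curve is holomorphic at
$i\tau^*$.

Suppose that $Q_{k-1}$ is holomorphic at $i\tau^*$. Then
$\beta_k/\alpha_k=y(Q_{k-1})/x_k(Q_{k-1})$ is meromorphic there. It is bounded on
the segment, so it is holomorphic. By Step~3,
$1+(\beta_k/\alpha_k)^2=\alpha_k^{-2}$ does not vanish at $i\tau^*$. Hence $e_k$
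and $Q_k$ are holomorphic at $i\tau^*$.

After finitely many steps we reach $f(\eta(t)/\lambda^N)$. Since $y\circ f$ is
injective on $\DD$, the function $\eta$ is holomorphic at $i\tau^*$. The same
argument, run from right to left in the parameter $\eta$, shows that $\eta^{-1}$ is
holomorphic at $\eta(i\tau^*)$. Thus $\eta'(i\tau^*)\neq0$. By \eqref{e:normal},
the remaining parts of both tails are holomorphic on one common neighborhood of
$i\tau^*$. This contradicts the maximality of $\tau^*$ and completes the proof of
Proposition~\ref{p:closed}.\qed

\begin{remark}
The set $\mathcal E$ is used only in Step~1. Its members with the smallest
denominator are $(3\pi/5,\pi/5)$ and $(4\pi/5,2\pi/5)$.
\end{remark}

\section{Comparing the two parameters}
\label{sec:end}

Assume \eqref{e:H}. Let $N$ be so large that $R:=\lambda^N>2\max\{1,h(1)\}$, and
let $D$ be the open disk of radius $R$ about $0$. Denote by $\mathcal C_N$ the part
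$P_{-2N},\ldots,P_{2N}$ of the chain \eqref{e:principal}. For $t>0$, its end
curves are
\begin{equation}
\label{e:ends}
P_{-2N}(t)=f(t/R)\quad\text{and}\quad P_{2N}(t)=g(h(t)/R).
\end{equation}
The first of these is holomorphic on $D$. By Lemma~\ref{l:alg}, there are finitely
many holomorphic functions $c_j$ on $D$, not all zero, with
$\sum_jc_j(t)\,y(P_{2N}(t))^j=0$. The holomorphic function
\[
F(t,s):=\sum_jc_j(t)\,y(g(s/R))^j\qquad(t,s\in D)
\]
is not identically zero, and it vanishes on the graph of $h$ near $t=1$. Let $Z$
be the normalization of the irreducible component of $\{F=0\}$ that contains this
piece of graph; see \cite[Section~6]{Chir}. So $Z$ is a connected Riemann surface,
$(t,s)\colon Z\to D\times D$ is a proper holomorphic map, and the piece of graph
is identified with an open subset of $Z$.

\begin{lemma}
\label{l:reality}
Let $\zeta\in Z$. Then $t(\zeta)$ is real if and only if $s(\zeta)$ is real. In
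that case, $s=\chi(t)$ near $\zeta$ for a real analytic germ $\chi$, and some
closed chain leads from $f(t/R)$ to $g(\chi(t)/R)$.
\end{lemma}

\begin{proof}
Continue $\mathcal C_N$ along paths in $Z$, using Lemma~\ref{l:alg}. At every point
of $Z$ outside a discrete set, we obtain a chain of $4N$ steps from $f(t/R)$ to
$g(s/R)$.

Let $t(\zeta)$ be real. There are finitely many chains of $4N$ steps that start
with the germ of $f(t/R)$ at $t(\zeta)$, and they are all real by
Lemma~\ref{l:real}. Pull them back to a small disk $U\subseteq Z$ about $\zeta$.
At a point of $U$ outside the discrete set, the continued chain coincides with one
of them, because each direction is determined up to sign. Hence $g(s/R)=Q(t)$ on
$U$, where $Q$ is the last curve of a real chain. Since $y\circ g$ is injective on
$\DD$ and commutes with complex conjugation, $s=\chi(t)$ with $\chi$ real analytic.
In particular, $s(\zeta)$ is real and the chain is closed. If $s(\zeta)$ is real,
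we argue in the same way from the other end.
\end{proof}

\begin{lemma}
\label{l:product}
There is $c>0$ such that $h(t)=c/t$ for all $t>0$.
\end{lemma}

\begin{proof}
By \eqref{e:h}, there is a small open upper half-disk $W$ centered at $1$,
independent of $N$, on which $h$ is holomorphic and $\im h<0$. For large $N$, let
$\Omega$ be the connected component of
\[
\big\{\zeta\in Z\ \big|\ \im t>0,\ |t|<R/2,\ |s|<R/2\big\}
\]
that contains the graph of $h$ over $W$. By properness, $\Omega$ has compact
closure. By Lemma~\ref{l:reality}, $s$ takes no real value on $\Omega$, so
$\im s<0$ throughout $\Omega$. Taking $\arg t\in(0,\pi)$ and $\arg s\in(-\pi,0)$,
we obtain a harmonic function
\[
\theta:=\arg t+\arg s\colon\Omega\to(-\pi,\pi).
\]

Let $\zeta\in\partial\Omega$ with $t(\zeta)$ real. Take $\chi$ and the closed chain
from Lemma~\ref{l:reality}, and the corresponding $\psi$ from Lemma~\ref{l:psi}.
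As $\psi$ is a diffeomorphism, $\chi'(t(\zeta))\neq0$. Points of $\Omega$ near
$\zeta$ have $\im t>0>\im s$, so $\chi'(t(\zeta))<0$. Since $f$ and $g$ traverse
$\Gamma$ in opposite senses, $\psi$ is increasing. By
Proposition~\ref{p:closed}(i), $\psi$ maps each of $\gamma^{-1}(a)$ and
$\gamma^{-1}(b)$ onto itself. Being increasing, it does the same for
$\gamma^{-1}(\Gamma_+)$ and $\gamma^{-1}(\Gamma_-)$. Now $f$ omits $b$ and $g$
omits $a$, so $f(t(\zeta)/R)$ and $g(s(\zeta)/R)$ lie on the same one of the two
open arcs. Hence $t(\zeta)s(\zeta)>0$, and $\theta$ tends to $0$ at $\zeta$.

At every other point of $\partial\Omega$, both $t$ and $s$ are nonreal and one of
them has modulus $R/2$. The function
\[
\omega(t):=2\arg\frac{R+2t}{R-2t}
\]
is positive and harmonic on the upper half-disk of radius $R/2$, and it equals
$\pi$ on the open semicircle. The maximum principle therefore yields
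\[
|\theta|\leq\omega(t)+\omega(\bar s)\quad\text{on }\Omega.
\]
Fix $t\in W$ and $s=h(t)$, and let $N\to\infty$. The right side tends to $0$, so
$th(t)$ is real and positive. A real-valued holomorphic function on $W$ is
constant, and the claim follows from the identity theorem.
\end{proof}

We can now finish the argument. Choose $N$ with $R>\max\{T,4c\}$. By
\eqref{e:ends} and Lemma~\ref{l:product}, both end curves of $\mathcal C_N$ are
single-valued on the annulus $1/4<|t|<R$. Consider a loop in this annulus that
starts at a real point near $1/2$, runs inside $\DD$ to a point near $i/2$, follows
the imaginary axis closely until it is near $iT$, goes once around $iT$ on a small
circle, and returns the way it came. We choose it to avoid the discrete set of
Lemma~\ref{l:alg}, and so that the small circle encloses no point of that set
other than possibly $iT$.

Continuation of $\mathcal C_N$ along this loop gives a chain with the same end
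curves. This chain is real by Lemma~\ref{l:real}, hence closed, and hence principal
by Proposition~\ref{p:closed}(ii). So it is $\mathcal C_N$ again. As $E$ is part of
$\mathcal C_N$, the continuation of $E$ along $[0,iT)$ is single-valued on a
punctured disk about $iT$. By Lemma~\ref{l:alg}, it is meromorphic at $iT$. This
contradicts the definition of $T$. We conclude that \emph{\eqref{e:P} has no
solution satisfying \eqref{e:H}}.

\begin{proof}[Proof of Theorems~\ref{t:sphere} and~\ref{t:hyp}]
Let $n\geq2$ be arbitrary. Applied to a plane section through $u$ and $v$, the
conclusion just reached proves Theorem~\ref{t:hyp}. It also shows that
$\ell=\pi/2$, and hence $d<\pi/2$, in Theorem~\ref{t:sphere}.

Now let $0<d<\pi/2$, and let $K_0$ be the right side of \eqref{e:cone}. The
quadratic form $2\scal xu\scal xv-\scal uv\|x\|^2$ has the simple eigenvalue $1$,
and its other eigenvalues are $-1$ and $-\cos d$. So $K_0$ is the intersection of
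$\mathbb S^n$ with one nappe of an elliptic cone. It is a convex body, and it does
not change when $u$ and $v$ are exchanged. For a unit vector $e\perp u$, the value
of the form at $x=(\cos r)u+(\sin r)e$ is
\[
\cos d\,\cos2r+\scal ev\sin2r.
\]
This is positive at $r=0$, and within $(-\pi/2,\pi/2)$ it is nonnegative exactly on
an interval of length $\pi/2$. Thus $u$, and likewise $v$, is an equichordal point
of $K_0$ with chord length $\pi/2$. By the last assertion of Lemma~\ref{l:lin},
$K$ and $K_0$ have the same section in every plane through $u$ and $v$. Therefore
$K=K_0$.
\end{proof}

The same use of plane sections shows that $u$, $v$, and $\ell$ determine $K$ in
every dimension, also when $(\ell,d)\in\mathcal E$.

\section{An application to the probability simplex}
\label{sec:app}

In the experiment that motivated \cite{BD}, a prior is rotated along its chord
through a reference distribution. The rotation guaranteed there is governed by the
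shortest such chord. A reference with constant angle spread would give every prior
the same range. Theorem~\ref{t:sphere} shows that a convex family of distributions
cannot offer two such references, except possibly when the angle between them lies
in a countable set.

\begin{corollary}
\label{c:app}
Let $K$ be a compact convex subset of a probability simplex with $\dim K\geq2$.
Let $u$ and $v$ be relative interior points of $K$ such that
$\measuredangle(u,v)/\pi$ is not a rational number with odd denominator. Then the
angle spread of $K$ is nonconstant with respect to at least one of $u$ and $v$.
\end{corollary}

\begin{proof}
Suppose not. Project $K$, $u$, and $v$ radially to the unit sphere of the linear
span of $K$, and keep their names. By Theorem~\ref{t:sphere}, $K$ is given by
\eqref{e:cone}. Let $w$ be a unit vector in the span that is orthogonal to $u$ and
$v$, and define $r\in(\pi/4,\pi/2)$ by $\tan^2r=1/\cos d$. The two vectors
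\[
(\cos r)\frac{u+v}{\|u+v\|}\pm(\sin r)w
\]
belong to \eqref{e:cone}, and their inner product is $\cos2r<0$. This is impossible
for vectors with nonnegative entries.
\end{proof}

\begin{remark}
If $u\neq v$ have rational entries, as recorded histograms do, then
$\cos(2\measuredangle(u,v))$ is rational. The only rational values of the cosine at
rational multiples of $\pi$ are $0$, $\pm\frac12$, and $\pm1$
\cite[Corollary~3.12]{Nive}. So in this case the hypothesis of
Corollary~\ref{c:app} excludes only the angle $\pi/3$.
\end{remark}

\end{document}
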